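# SHORT LIFETIMES AND SHARP LOWER BOUNDS FOR UNIFORM LIMIT THEOREMS UNDER LENGTH-BIASED SAMPLING AND TYPE I CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zamini and Jomhoori proved a uniform central limit theorem and a uniform law of the iterated logarithm (LIL) for length-biased, type I censored data, assuming that the lifetime $Y$ is bounded away from zero. We determine how far this assumption can be relaxed when $Y$ has a continuous law with finite mean and the index classes are countable and uniformly bounded. The central limit theorem holds for all such classes with finite bracketing integral if and only if $Y$ is bounded away from zero. The LIL holds for all of them if and only if $E\exp\exp(c/Y)<\infty$ for some $c>0$. Both results come from a formula which gives, up to absolute constants and at every sample size, the local minimax error for the hardest class of sets with a prescribed entropy bound. For densities behaving like $y^{a-1}$ at zero, $a>1$, sets of bounded weighted perimeter give an explicit counterexample, with an exact almost sure rate of order $\sqrt{\log n/n}$.

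2020 *Mathematics Subject Classification.* 60F15, 60F17, 62C20, 62N02.

*Key words and phrases.* Bracketing entropy, Length-biased sampling, Minimax lower bound, Uniform limit theorems.

## 1. Introduction

**1.1. Brief review.** For a direct sample from $F$, a finite $L^2(F)$ bracketing integral yields the uniform central limit theorem and the compact LIL; see Ossiander (1987). Under length-biased sampling, short lifetimes are rarely seen and receive large weights. Entropy measured under $F$ then need not control the error of the estimator.

Gill, Vardi and Wellner (1988) obtained uniform central limit theorems under biased sampling by placing Donsker assumptions on the reweighted class. Asgharian and Wolfson (2005) treated the survivor function under right censoring. For self-normalized weighted distribution functions, Pournaderi (2026) showed that a second moment of the weight is necessary and sufficient for weak convergence. In our model this is the condition $E(1/Y)<\infty$.

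Zamini and Jomhoori (2020) measured entropy under $F$ itself. Their uniform law of large numbers needs no condition at the origin. Their central limit theorem and LIL assume

**(iv)** $F(\gamma)=0$ for some $\gamma>0$.

Their Remark 2.2 states that $E(Y^{-2})<\infty$ and a bounded density can take the place of (iv). We show that this is false, even for classes of sets, and find the exact trade-off between entropy and short lifetimes.

Several ideas used below have precedents. For direct samples, Han (2021), refining Dudley (1982), obtained matching bounds for classes of sets with polynomial entropy away from the critical exponent. As in that work, we stop the chaining at the $L^1$ size of the brackets. The Lorentz space $L^{2,1}$ is known to govern independent multipliers (Ledoux and Talagrand, 1986), and quantile-weighted norms of brackets occur for mixing sequences (Doukhan, Massart and Rio, 1995). Here the multiplier is a function of the observation, and the Lorentz norm is applied to the square root of the entropy. Our minimax bound uses the method of Assouad (1983). The constant in Theorem 2.4 rests on a theorem of Łochowski and Miłoś (2013).

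**1.2. Length-biased sampling and type I censoring.** Throughout, $Y$ has a *continuous* distribution function $F$ on $(0,\infty)$, with mean $\mu<\infty$ and quantile function $Q$. The follow-up time is $\tau\in(0,\infty)$. The age $T$ and lifetime $Y^*$ of a sampled individual have joint law $\mu^{-1}I\{0<t<y\}\,dt\,dF(y)$. We observe $n$ independent copies of $(T,Z,\delta)$, where
$$Z=Y^*\wedge(T+\tau),\qquad \delta=I\{Y^*\le T+\tau\}.$$
For bounded support this is the model (i)–(iii) of Zamini and Jomhoori (2020). Put
$$w(y)=\frac{\mu}{y\wedge\tau},\qquad \lambda(v)=w(Q(v)),\quad 0<v<1 .$$
The function $\lambda$ is nonincreasing. It is bounded exactly when (iv) holds, and integrable exactly when $E(1/Y)<\infty$. Integration gives
$$P(Z\in dz,\delta=1)=\frac{dF(z)}{w(z)},\qquad P(Z\in dz,\delta=0)=\frac{1-F(z)}{\mu}I\{z>\tau\}\,dz, \tag{1.1}$$
and the conditional law of $T$ given $(Z,\delta)$ does not depend on $F$.

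We write $F\varphi=\int\varphi\,dF$ and identify sets with their indicators. The estimator of De Uña-Álvarez (2004) is $\widehat F_n=\widetilde F_n/s_n$, where
$$\widetilde F_n\varphi=\frac1n\sum_{i=1}^n\delta_iw(Z_i)\varphi(Z_i),\qquad s_n=\widetilde F_n1 .$$
The unknown $\mu$ cancels in the ratio. If $s_n=0$, let $\widehat F_n$ be any fixed probability measure. By (1.1), $\widetilde F_n$ is unbiased and $s_n\to1$ a.s.

Set $U_n^*=\sqrt n(\widehat F_n-F)$. When $s_n>0$,
$$U_n^*(\varphi)=\frac1{s_n\sqrt n}\sum_{i=1}^n\zeta_i(\varphi),\qquad \zeta(\varphi)=\delta w(Z)\{\varphi(Z)-F\varphi\}. \tag{1.2}$$
Also, since $\widetilde F_n=s_n\widehat F_n$,
$$|\widehat F_n\varphi-\widetilde F_n\varphi|\le|s_n-1|\qquad\text{for }0\le\varphi\le1. \tag{1.3}$$

Section 2 states the theorems and deduces them from the lemmas of Section 3. The main results quoted from the literature are collected at the end of Section 3.

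## 2. Main Results

A *bounded class* is a countable family $\mathcal F$ of Borel functions with values in $[0,1]$. Classes of sets are also taken to be countable. We write $\|\Psi\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|\Psi(\varphi)|$. Let $N_{[\,]}(\epsilon)$ be the least number of brackets $[l,r]$ with $F(r-l)^2<\epsilon^2$ that cover $\mathcal F$, and let
$$J(1)=\int_0^1\sqrt{\log N_{[\,]}(\epsilon)}\,d\epsilon .$$
Unless stated otherwise, $K$ is an absolute constant which may change from line to line.

**Definition 2.1.** *A profile is a nonincreasing, left-continuous function $H:(0,1)\to[1,\infty)$. A bounded class has profile $H$ if $\log N_{[\,]}(\sqrt v)\le H(v)$ for $0<v<1$.*

Put $J_H=\int_0^1\sqrt{H(\epsilon^2)}\,d\epsilon$. A bounded class satisfies $J(1)<\infty$ if and only if it has a profile with $J_H<\infty$: take $H(v)=1\vee\log N_{[\,]}(\sqrt v)$.

**Definition 2.2.** *For a profile $H$ and $0\le u\le1$, let*
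$$D(u)=\int_0^\infty\Big(\int_u^1\lambda(v)\,I\{H(v)>t^2\}\,dv\Big)^{1/2}dt,\qquad R_n=\inf_{0<u\le1}\Big\{u+\frac{D(u)}{\sqrt n}\Big\}.$$

Thus $D(u)$ is the $L^{2,1}$ norm of $\sqrt H$ on $(u,1)$ for the measure $\lambda(v)\,dv$. It is nonincreasing, so
$$\sqrt n\,R_n\ge\min\{\sqrt n\,u,\ D(u)\},\qquad 0<u\le 1. \tag{2.1}$$
By monotone convergence, $D(0)=\infty$ therefore implies $\sqrt nR_n\to\infty$.

**2.1. The Rate in the Uniform Law of Large Numbers.** For $0<\eta\le1/5$, let $\mathcal N_\eta$ be the set of laws $G\ll F$ with mean $\mu$ and $|dG/dF-1|\le\eta$. An *estimator* $\check F_n$ is any family of statistics indexed by the class. It may use the censored observations and may depend on $F$, $\tau$, $H$ and $\eta$.

**Theorem 2.1.** *Let $F$ be continuous with finite mean, and let $H$ be a profile.*

(a) *For every class of sets $\mathcal C$ with profile $H$, every $n\ge1$ and every $\eta\in(0,1/5]$,*
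$$\sup_{G\in\mathcal N_\eta}E_G\|\widehat F_n-G\|_{\mathcal C}\le KR_n .$$

(b) *There is a class of sets $\mathcal C_H$ with profile $H$ such that, for every $n\ge1$, every $\eta\in(0,1/5]$ and every estimator $\check F_n$,*
$$\sup_{G\in\mathcal N_\eta}P_G\Big(\|\check F_n-G\|_{\mathcal C_H}\ge\frac{\eta R_n}{544}\Big)\ge\frac18 .$$

*Proof.* Apply Lemma 3.1 to $\mathcal C$ and to the class consisting of the single set $(0,\infty)$. With (1.3), this gives (a). Part (b) follows from Lemmas 3.2 and 3.4. □

The class $\mathcal C_H$ does not depend on $n$, and no moment of $1/Y$ is assumed. The theorem concerns the hardest class with a given profile. It does not say that $\widehat F_n$ is optimal for each particular class.

**Example 2.1.** Let $F(y)\asymp y^a$ as $y\downarrow0$, with $a>1$, and let $H(\epsilon^2)=\epsilon^{-r}$ with $r>0$. Then $\lambda(v)\asymp v^{-1/a}$. In (3.1) below, $u_m=2^{-2m/r}$, and the $m$th term of $\Sigma(u)$ is $O(u_m^{(2-2/a-r)/4})$. It has exactly this order if $u_m\ge2u$, and it vanishes if $u_m\le u$. Hence
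$$R_n\asymp\begin{cases}n^{-1/2},& r<2-2/a,\\ n^{-1/2}\log n,& r=2-2/a,\\ n^{-2/(2+r+2/a)},& r>2-2/a.\end{cases}$$
For $2-2/a<r<2$ the condition $J(1)<\infty$ holds, yet every estimator loses a power of $n$ on $\mathcal C_H$ in the minimax sense.

**2.2. The Uniform Central Limit Theorem.** We say that $\mathcal F$ *satisfies the CLT* if $U_n^*$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process with covariance $E\zeta(\varphi)\zeta(\psi)$.

**Theorem 2.2.** *Let $F$ be continuous with finite mean, and let $H$ be a profile. Every bounded class with profile $H$ satisfies the CLT if and only if $D(0)<\infty$. If $D(0)=\infty$, then $\|U_n^*\|_{\mathcal C}$ is not bounded in probability for some class of sets $\mathcal C$ with profile $H$.*

*Proof.* Suppose $D(0)<\infty$. Since $H\ge1$, the function $\lambda$ is integrable. Consider $\mathcal G=\{\delta w(Z)\varphi(Z):\varphi\in\mathcal F\}$, and use the notation of (3.1). By (3.2), a bracket $[l,r]$ with $0\le l\le r\le1$ and $F(r-l)^2\le v$ gives a bracket for $\mathcal G$ of $L^2(P)$ size at most $\Lambda(0,v)^{1/2}$. Hence
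$$\log N_{[\,]}(\epsilon,\mathcal G,L^2(P))\le2^{m+1}\qquad\text{for }\epsilon>\Lambda(0,u_{m+1})^{1/2}.$$
One bracket suffices for $\epsilon>\Lambda(0,1)^{1/2}$. The bracketing integral of $\mathcal G$ is therefore at most $K\Sigma(0)<\infty$. By Proposition 3.1, $\mathcal G\cup\{\delta w(Z)\}$ is Donsker. The CLT follows from (1.2) and Slutsky's lemma.

Suppose $D(0)=\infty$, so that $\sqrt nR_n\to\infty$. If $E(1/Y)<\infty$, apply Lemma 3.5(a). Otherwise apply Lemma 3.5(b). □

**Corollary 2.1.** *Let $F$ be continuous with finite mean. Every bounded class with $J(1)<\infty$ satisfies the CLT if and only if* (iv) *holds. If* (iv) *fails, Theorem 2.1*(b) *holds for a profile with $J_H<\infty$ and $\sqrt nR_n\to\infty$.*

*Proof.* If $\lambda$ is bounded, (3.7) with $x=0$ gives $D(0)\le J_H\sup\sqrt\lambda$. Otherwise choose $t_j\downarrow0$ with $\lambda(2t_j)\ge16^j$. Lemma 3.6 then gives a profile with $J_H\le2$ and $D(0)=\infty$. □

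**2.3. The Uniform LIL.** Consider the sequence $U_n^*/\sqrt{2\log\log n}$, $n\ge3$. The class $\mathcal F$ *satisfies the bounded LIL* if this sequence is a.s. bounded in $\ell^\infty(\mathcal F)$. It *satisfies the compact LIL* if the sequence is a.s. relatively compact with limit set
$$\mathcal U=\{\varphi\mapsto E[\xi\zeta(\varphi)]:E\xi^2\le1\}.$$

**Theorem 2.3.** *Let $F$ be continuous with finite mean, and let $H$ be a profile. Every bounded class with profile $H$ satisfies the bounded LIL if and only if*
$$E(1/Y)<\infty\quad\text{and}\quad D(u)=O\big(\sqrt{\log\log(1/u)}\big)\ \text{ as }u\downarrow0. \tag{2.2}$$
*The same statement holds for the compact LIL with $o$ in place of $O$. In both cases, when the condition fails there is a counterexample among classes of sets.*

*Proof.* Assume (2.2). Write $S_n(\varphi)=\sum_{i\le n}\zeta_i(\varphi)$ and $b_n=\sqrt{2n\log\log n}$. We have
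$$S_n(\varphi)=n(\widetilde F_n-F)\varphi-n(s_n-1)F\varphi,$$
so Lemma 3.1 with $u=1/n$ gives
$$E\|S_n\|_{\mathcal F}\le K\sqrt n\,\{1+D(1/n)\}=O(b_n).$$
The envelope $\delta w(Z)$ of the variables $\zeta(\varphi)$ is square integrable. Lemma 3.7 and (1.2) give the bounded LIL.

Under the $o$ condition, $E\|S_n\|_{\mathcal F}=o(b_n)$. By (3.2), the family $\{\zeta(\varphi)\}$ is totally bounded in $L^2(P)$. Given $\epsilon>0$, choose $\pi:\mathcal F\to\mathcal F$ with finite range and $\|\zeta(\varphi)-\zeta(\pi\varphi)\|_2\le\epsilon$. Lemma 3.7, applied to these differences, yields
$$\limsup_n\|S_n-S_n\circ\pi\|_{\mathcal F}/b_n\le K\epsilon\quad a.s.$$
Also $\|x-x\circ\pi\|_{\mathcal F}\le\epsilon$ for $x\in\mathcal U$. Apply the finite-dimensional LIL on the range of $\pi$ and let $\epsilon\downarrow0$. This proves the compact LIL.

For necessity, Lemma 3.5(b) allows us to assume $E(1/Y)<\infty$. If $\mathcal C_H$ satisfies the bounded LIL, Lemma 3.5(a) gives $\sqrt nR_n=O(\sqrt{\log\log n})$. Taking $n=\lceil u^{-3}\rceil$ in (2.1) proves (2.2).

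If $\mathcal C_H$ satisfies the compact LIL, then $\mathcal U$ is compact and the distance of $U_n^*/\sqrt{2\log\log n}$ from $\mathcal U$ tends to zero a.s. On a compact set, the norm is uniformly approximated by a maximum over finitely many coordinates. Each coordinate of our sequence tends to zero in probability. Hence $\|U_n^*\|_{\mathcal C_H}=o_P(\sqrt{\log\log n})$, and the preceding argument applies with $o$. □

**Corollary 2.2.** *Let $F$ be continuous with finite mean. The following are equivalent:*

(a) *every bounded class with $J(1)<\infty$ satisfies the compact LIL;*

(b) *every class of sets with $J(1)<\infty$ satisfies the bounded LIL;*

(c) *$E\exp\exp(c/Y)<\infty$ for some $c>0$.*

*If they fail, Theorem 2.1*(b) *holds for a profile with $J_H<\infty$ and $\limsup_n R_n\sqrt{n/\log\log n}=\infty$.*

*Proof.* We first show that (c) is equivalent to
$$\lambda(u)=O(\log\log(1/u)),\qquad u\downarrow0. \tag{2.3}$$
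The inequality $u\exp\exp(c/Q(u))\le E\exp\exp(c/Y)$ gives one direction. Conversely, (2.3) implies $c/Q(u)\le\frac12\log\log(1/u)$ for some $c>0$ and all small $u$, and $\exp\sqrt{\log(1/u)}$ is integrable on $(0,1)$.

Under (2.3), divide (3.7) by $\sqrt{\log\log(1/u)}$, let $u\downarrow0$, and then let $x\to\infty$. This gives $D(u)=o(\sqrt{\log\log(1/u)})$ whenever $J_H<\infty$. So (c) implies (a), which implies (b).

If (2.3) fails, choose $t_j\downarrow0$ with $\lambda(2t_j)\ge16^j\log\log(1/t_j)$. The profile of Lemma 3.6 then violates (2.2), so (b) fails. The last assertion follows from (2.1) with $u=t_j$ and $n=\lceil t_j^{-3}\rceil$. □

**Remark 2.1.** Condition (c) fails for all gamma, Weibull and lognormal laws. It holds for $F(y)=\exp(e-e^{1/y})$, $0<y\le1$. For this law, all bounded classes with $J(1)<\infty$ satisfy the compact LIL, while some fail the CLT.

**Remark 2.2.** For unbounded classes, (iv) cannot be relaxed in either theorem. If it fails, take disjoint sets $B_j$ of positive $F$-measure with $w\ge2^j$ on $B_j$. Let $\varphi=\pm(2^jF(B_j))^{-1/2}$ on two halves of $B_j$ of equal measure, and $\varphi=0$ elsewhere. Then $F\varphi^2<\infty$ but $E\zeta(\varphi)^2=\infty$.

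**2.4. An Explicit Example.** Suppose that $F$ has a density $f$ which is continuous and positive on some interval $(0,b]$, and that
$$f(y)\sim\kappa y^{a-1}\ \text{ as }y\downarrow0,\qquad \kappa>0,\quad a>1. \tag{2.4}$$
Let $\mathcal P$ be the class of sets $A=\bigcup_{i=1}^k(x_{2i-1},x_{2i}]$, with $k$ arbitrary and rational endpoints $0<x_1<\dots<x_{2k}\le b$, whose weighted perimeter satisfies
$$\sum_{j=1}^{2k}f(x_j)<1 .$$

**Theorem 2.4.** *Under these assumptions, $\mathcal P$ satisfies $J(1)<\infty$, and for every $\tau>0$,*
$$\lim_{n\to\infty}\sqrt{\frac n{\log n}}\ \sup_{A\in\mathcal P}|\widehat F_n(A)-F(A)|=\sqrt{\frac{\mu}{2a}}\qquad a.s.$$

*Proof.* Lemma 3.8 gives $J(1)<\infty$. In this proof put $S_n=n(\widetilde F_n-F)$, $c_n=\sqrt{n\log n}$ and $\|\cdot\|=\|\cdot\|_{\mathcal P}$. By Lemma 3.11, $\|S_n\|/c_n\to\sqrt{\mu/(2a)}$ in probability.

Fix $p\in(2,a+1)$. Then $E(\delta w(Z))^p=Fw^{p-1}<\infty$, so Proposition 3.2(a) gives
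$$E\big|\|S_n\|-E\|S_n\|\big|^p=O(n^{p/2}). \tag{2.5}$$
In particular $E\|S_n\|/c_n\to\sqrt{\mu/(2a)}$.

Let $n_k=\lfloor\exp(k^\beta)\rfloor$ with $2/p<\beta<1$. Since $\sum_k(\log n_k)^{-p/2}<\infty$, (2.5) and the Borel–Cantelli lemma give almost sure convergence of $\|S_n\|/c_n$ along $(n_k)$.

Put $d_k=n_{k+1}-n_k=o(n_k)$, so that $E\|S_{d_k}\|=o(c_{n_k})$. Apply Doob's inequality and (2.5) to the submartingale $(\|S_{n_k+j}-S_{n_k}\|-E\|S_{d_k}\|)_+$, $j\le d_k$. For each $\epsilon>0$ we obtain
$$P\Big(\max_{j\le d_k}\|S_{n_k+j}-S_{n_k}\|>E\|S_{d_k}\|+\epsilon c_{n_k}\Big)=O\big((\log n_k)^{-p/2}\big).$$
So the whole sequence converges a.s. Finally, $s_n-1=O(\sqrt{\log\log n/n})$ a.s., and (1.3) transfers the limit to $\widehat F_n$. □

**Remark 2.3.** The density $f(y)=3y^2$ on $(0,1]$ is bounded and has $E(Y^{-2})=3$. For it, $\|U_n^*\|_{\mathcal P}\sim\sqrt{(\log n)/8}$ a.s. This is an explicit counterexample to Remark 2.2 of Zamini and Jomhoori (2020).

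## 3. Proofs

For $m\ge0$, let $u_m$ be the length of the interval $\{H\ge2^m\}$. Then $u_0=1$ and $u_m\downarrow0$. For $v\in(0,1)$, we have $H(v)\ge2^m$ exactly when $v\le u_m$. Put $\Lambda(u,v)=\int_u^v\lambda$ if $u<v$, and $\Lambda(u,v)=0$ otherwise. Splitting the integral in Definition 2.2 at the points $2^{m/2}$ gives
$$\tfrac14\Sigma(u)\le D(u)\le2\Sigma(u),\qquad\text{where }\ \Sigma(u)=\sum_{m\ge0}2^{m/2}\Lambda(u,u_m)^{1/2}. \tag{3.1}$$
Since $\lambda$ is nonincreasing, the quantile transformation shows that
$$0\le g\le1,\quad Fg^2\le v\qquad\Longrightarrow\qquad\int_{\{F>u\}}g^2w\,dF\le\Lambda\big(u,(u+v)\wedge1\big). \tag{3.2}$$

**Lemma 3.1.** *Let $\mathcal F$ be a bounded class with profile $H$, let $G\in\mathcal N_{1/5}$, and let $0<u\le1$. Then*
$$E_G\|\widetilde F_n-G\|_{\mathcal F}\le K\{\sqrt u+D(u)/\sqrt n\}.$$
*For a class of sets, $\sqrt u$ can be replaced by $u$.*

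*Proof.* The law $G$ has the same weight $w$ as $F$, and $G\le2F$ as measures. The left side is at most $2$, so we may assume $u<1/2$. Let $m^*$ be the largest $m$ with $u_m\ge2u$. Put $v_m=2u_{m+1}$ for $m<m^*$, and $v_{m^*}=2u$.

For each $m\le m^*$ we have $v_m>u_{m+1}$. So $\mathcal F$ has a cover by at most $\exp(2^{m+1})$ brackets with $0\le l\le r\le1$ and $F(r-l)^2\le v_m$. If $v_m\ge1$, the single bracket $[0,1]$ serves. For a class of sets, replace $l$ and $r$ by $I\{l>0\}$ and $I\{r=1\}$.

Intersect one bracket from each cover in all possible ways, and keep the intersections that meet $\mathcal F$. They form a cover by at most $\exp(2^{m^*+2})$ brackets. Let $\mathcal E$ be the finite class of their endpoints. Each of the original covers also covers $\mathcal E$, and
$$\|\widetilde F_n-G\|_{\mathcal F}\le\|\widetilde F_n-G\|_{\mathcal E}+2\sqrt{2u}.$$
For sets, the last term can be replaced by $4u$. Restricting the functions in $\mathcal E$ to $\{F>u\}$ changes the expected supremum by at most $2G\{F\le u\}\le4u$.

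It remains to treat
$$\mathcal G=\{\delta w(Z)\psi(Z)I\{F(Z)>u\}:\psi\in\mathcal E\}.$$
The function $\Psi(v)=\Lambda(u,(u+v)\wedge1)$ is concave and nondecreasing, with $\Psi(0)=0$. For $m\le m^*$ we have $u_m/2\le u_m-u$, so
$$\Psi(2u_m)\le4\Psi(u_m/2)\le4\Lambda(u,u_m).$$
Put $\epsilon_m=3\Lambda(u,u_m)^{1/2}$. The envelope of $\mathcal G$ has $L^2(P_G)$ norm at most $\epsilon_0$. By (3.2), the bracketing entropy of $\mathcal G$ at level $\epsilon$ is at most $2^{m+1}$ if $\epsilon>\epsilon_{m+1}$ and $m<m^*$. At every level it is at most $\log|\mathcal E|\le2^{m^*+3}$. Proposition 3.1 therefore bounds the expected supremum of the empirical process on $\mathcal G$ by
$$K\sum_{m\le m^*}2^{m/2}\epsilon_m\le KD(u). \qquad □$$

We now construct $\mathcal C_H$. Its sets are finely interlaced, so that the censored observations carry little information about them.

Cut the interval $\{0<F<1\}$ at the points $Q(u_m)$ with $0<u_m<1$, and at the points $k\tau$, $2^{-k}\tau$ and $Q(1-2^{-k})$, $k\ge1$. These points have no accumulation point inside the interval. Discard the pieces of $F$-measure zero. Each remaining interval $\Delta$ lies on one side of $\tau$ and satisfies
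$$|\Delta|\le\tau,\qquad \sup_\Delta w\le2\inf_\Delta w,\qquad F(\Delta)\le1-F(z)\ \text{ for }z\in\Delta. \tag{3.3}$$
Let $I_m$ be the union, possibly empty, of those $\Delta$ on which $u_{m+1}\le F\le u_m$. Then $F(I_m)=u_m-u_{m+1}$.

Put $k_0=1$ and $k_m=2^{m-1}$ for $m\ge1$. Since $F$ has no atoms, Lyapunov's convexity theorem splits each $\Delta\subset I_m$ into $2k_m$ Borel sets $\Delta_k^\pm$, $1\le k\le k_m$, all having the same $F$-measure and the same value of $\int y\,dF$. Define
$$A_{mk}^\pm=\bigcup_{\Delta\subset I_m}\Delta_k^\pm,\qquad \chi_{mk}=I_{A_{mk}^+}-I_{A_{mk}^-}.$$
Let $\mathcal C_H$ consist of the sets $\bigcup_{m,k}A_{mk}^{\theta_{mk}}$, where the signs $\theta_{mk}$ are $+$ with finitely many exceptions.

**Lemma 3.2.** *The class $\mathcal C_H$ has profile $H$. For every finite signed measure $\nu$,*
$$\|\nu\|_{\mathcal C_H}\ge\tfrac12\sum_{m,k}|\nu\chi_{mk}|. \tag{3.4}$$

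*Proof.* Given $v\in(0,1)$, take $m$ with $u_{m+1}<v\le u_m$. Fixing the $k_0+\dots+k_m=2^m$ signs that belong to $I_0,\dots,I_m$ determines a bracket of sets of measure $u_{m+1}<v$. Hence $\log N_{[\,]}(\sqrt v)\le2^m\log2\le H(v)$. The sum in (3.4) equals $\sup_{\mathcal C_H}\nu-\inf_{\mathcal C_H}\nu$, which proves the inequality. □

**Lemma 3.3.** *For each $n$ there is a function $h$ with values in $[0,1]$, constant on each $\Delta$, such that $g_{mk}=h\chi_{mk}$ satisfies*
$$\int\frac{g_{mk}^2}{w}\,dF\le\frac1n\ \text{ for all }m,k,\qquad \alpha:=\sum_{m,k}F|g_{mk}|\ge\frac{R_n}{17}. \tag{3.5}$$

*Proof.* On each $\Delta$ put $\bar w=\inf_\Delta w$, so that $w/2\le\bar w\le w$. If $n\int_{I_m}dF/\bar w\le k_m$, let $h=1$ on $I_m$. Otherwise let $h=\min(1,\rho_m\bar w)$ on $I_m$, where $\rho_m\in(0,\infty)$ is chosen by continuity so that
$$n\int_{I_m}\frac{h^2}{\bar w}\,dF=k_m .$$
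The functions $h$ and $\bar w$ are constant on each $\Delta$. So the $k_m$ sets $A_{mk}^+\cup A_{mk}^-$ contribute equally to this integral, and the first claim follows in both cases.

Let $\Gamma=\{h=1\}$, $\alpha_m=\int_{I_m}h\,dF$ and $\omega_m=\int_{I_m\setminus\Gamma}w\,dF$. Then $\alpha=\sum_m\alpha_m\in(0,1]$ and $F(\Gamma)\le\alpha$. In the second case above, $h=\rho_m\bar w$ on $I_m\setminus\Gamma$, and $h\ge h^2/(\rho_m\bar w)$ on $I_m$. Therefore
$$\alpha_m\ge\frac{\rho_m\omega_m}2,\qquad \alpha_m\ge\frac{k_m}{n\rho_m}.$$
Multiplying these and using $k_m\ge2^{m-1}$, we get
$$2^{m/2}\omega_m^{1/2}\le2\sqrt n\,\alpha_m. \tag{3.6}$$
In the first case $\omega_m=0$, so (3.6) holds as well.

On the quantile scale, $\bigcup_{j\ge m}I_j\setminus\Gamma$ is a subset of $(0,u_m]$ of measure at least $u_m-\alpha$. Since $\lambda$ is nonincreasing, $\Lambda(\alpha,u_m)\le\sum_{j\ge m}\omega_j$. By (3.6),
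$$\Sigma(\alpha)\le\sum_j\omega_j^{1/2}\sum_{m\le j}2^{m/2}\le4\sum_j2^{j/2}\omega_j^{1/2}\le8\sqrt n\,\alpha .$$
Hence $R_n\le\alpha+2\Sigma(\alpha)/\sqrt n\le17\alpha$. □

**Lemma 3.4.** *The inequality in Theorem 2.1*(b) *holds for $\mathcal C_H$.*

*Proof.* Choose a finite set $\mathcal I$ of pairs $(m,k)$ with $\alpha':=\sum_{\mathcal I}F|g_{mk}|\ge\alpha/2$. For $\theta\in\{-1,1\}^{\mathcal I}$, put
$$dG_\theta=\Big(1+\eta\sum_{\mathcal I}\theta_{mk}g_{mk}\Big)dF .$$
The $g_{mk}$ have disjoint supports, and $\int_\Delta g_{mk}\,dF=\int_\Delta yg_{mk}\,dF=0$ for every $\Delta$. Thus $G_\theta\in\mathcal N_\eta$.

Let $\theta$ and $\theta'$ differ only at $(m,k)$, and write $g=g_{mk}$. By (1.1), the chi-square divergence between the corresponding laws of one observation is at most
$$\frac{4\eta^2}{1-\eta}\Big\{\int\frac{g^2}w\,dF+\int_{\{z>\tau,\ F(z)<1\}}\frac{\big(\int_z^\infty g\,dF\big)^2}{\mu(1-F(z))}\,dz\Big\}.$$
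The integral $\int_z^\infty g\,dF$ vanishes unless $z$ lies in some $\Delta$. In that case, the Cauchy–Schwarz inequality and (3.3) give
$$\Big(\int_z^\infty g\,dF\Big)^2\le F(\Delta)\int_\Delta g^2dF\le(1-F(z))\int_\Delta g^2dF .$$
For $\Delta$ to the right of $\tau$, we have $|\Delta|/\mu\le\tau/\mu=1/w$ on $\Delta$. So the second term in braces is at most the first.

By (3.5) and $\eta\le1/5$, the divergence is at most $2/(5n)$. The Kullback–Leibler divergence for $n$ observations is then at most $2/5$. By Pinsker's inequality, the total variation distance is less than $1/2$.

Define $d(\theta,\theta')=\sum_{\mathcal I}F|g_{mk}|\,I\{\theta_{mk}\ne\theta'_{mk}\}$. By (3.4), $\|G_\theta-G_{\theta'}\|_{\mathcal C_H}\ge\eta\,d(\theta,\theta')$. If $\hat\theta$ minimizes $\|\check F_n-G_\theta\|_{\mathcal C_H}$, the triangle inequality gives
$$\|\check F_n-G_\theta\|_{\mathcal C_H}\ge\tfrac12\eta\,d(\hat\theta,\theta).$$
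Let $\theta$ be uniformly distributed. By the total variation bound, each coordinate of $\hat\theta$ is wrong with probability at least $1/4$. Hence $Ed(\hat\theta,\theta)\ge\alpha'/4$. Since $d\le\alpha'$, it follows that $P(d(\hat\theta,\theta)\ge\alpha'/8)\ge1/8$. On this event the loss is at least $\eta\alpha/32\ge\eta R_n/544$. □

The next lemma gives lower bounds for $\widehat F_n$ under the fixed law $F$.

**Lemma 3.5.** (a) *If $E(1/Y)<\infty$, then $\sqrt nR_n\le136\|U_n^*\|_{\mathcal C_H}+O_P(1)$.*

(b) *If $E(1/Y)=\infty$ and $A=(0,Q(1/2)]$, then $U_n^*(A)$ is not bounded in probability, and $\limsup_n|U_n^*(A)|/\sqrt{\log\log n}=\infty$ a.s.*

*Proof.* (a) Fix $(m,k)$ and put $X=\delta w(Z)\chi_{mk}(Z)$ and $\xi=\delta g_{mk}(Z)$. By (1.1) and (3.5), $E\xi^2\le1/n$. Hence $|Ee^{i\xi}|\ge E\cos\xi\ge1-1/(2n)$, and $|Ee^{i\xi}|^{n-1}\ge1/2$. By independence,
$$E|\widetilde F_n\chi_{mk}|\ge\Big|E\Big[\frac1n\sum_{j=1}^nX_j\,e^{i(\xi_1+\dots+\xi_n)}\Big]\Big|=|EXe^{i\xi}|\,|Ee^{i\xi}|^{n-1}.$$
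Moreover,
$$|EXe^{i\xi}|\ge EX\sin\xi=\int|\chi_{mk}|\sin h\,dF\ge\tfrac12F|g_{mk}|.$$
Since $F\chi_{mk}=0$, (3.4) and (3.5) give $E\|\widetilde F_n-F\|_{\mathcal C_H}\ge\alpha/8\ge R_n/136$. Finally, by (1.3) and Proposition 3.2(a) with $p=2$,
$$\|U_n^*\|_{\mathcal C_H}=\sqrt n\,E\|\widetilde F_n-F\|_{\mathcal C_H}+O_P(1).$$

(b) Here $E\zeta(A)^2=Fw/4=\infty$. Use (1.2) and Proposition 3.3. □

**Lemma 3.6.** *Suppose $J_H<\infty$ and $\lambda$ is integrable. Then*
$$D(u)\le x\Lambda(0,1)^{1/2}+e(x)\sqrt{\lambda(u)},\qquad x\ge0,\quad 0<u<1, \tag{3.7}$$
*where $e(0)=J_H$ and $e(x)\to0$ as $x\to\infty$.*

*For arbitrary $F$ and any sequence $1/2>t_j\downarrow0$, there is a profile with $J_H\le2$ and $D(t_j)\ge2^{-j}\sqrt{\lambda(2t_j)/2}$ for all $j\ge1$.*

*Proof.* Put $e(x)=\int_x^\infty|\{H>t^2\}|^{1/2}dt$, where $|\cdot|$ denotes length. The set $\{\epsilon:H(\epsilon^2)>t^2\}$ has length $|\{H>t^2\}|^{1/2}$, so $e(0)=J_H$. Splitting the integral that defines $D(u)$ at $x$ gives (3.7).

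For the second assertion, let
$$\sqrt H=1+\sum_{j\ge1}2^{-j}(2t_j)^{-1/2}I_{(0,2t_j]} .$$
Then $J_H=2$. The interval $(t_j,2t_j]$ alone shows that $D(t_j)\ge2^{-j}(2t_j)^{-1/2}\{t_j\lambda(2t_j)\}^{1/2}$. □

The following reduction of the LIL to a bound in mean is standard; see Ledoux and Talagrand (1991, Chapter 8). We include a proof for countable classes.

**Lemma 3.7.** *Let $S_n$ be the centred sum process of an i.i.d. sample, indexed by a countable class with envelope $\Phi\in L^2(P)$. Suppose all functions in the class have $L^2(P)$ norm at most $\sigma$, where $\sigma>0$. Then, with $b_n=\sqrt{2n\log\log n}$,*
$$\limsup_n\frac{\|S_n\|}{b_n}\le K\Big(\sigma+\limsup_n\frac{E\|S_n\|}{b_n}\Big)\quad a.s.$$

*Proof.* Let $N$ run through the powers of two, and multiply the functions by $I\{\Phi\le\sqrt N\}$. Since $\sum_NNP(\Phi>\sqrt N)<\infty$, almost surely the first $N$ observations are unaffected for all large $N$. The centring terms and $E\|S_N\|$ change by at most $2NE\Phi I\{\Phi>\sqrt N\}=o(\sqrt N)$.

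Apply Proposition 3.2(b) to the truncated class with $t=2\sigma\sqrt{N\log\log N}$. The exponential term is $(\log N)^{-4/3}$, which is summable over these $N$. The other term is summable because $\sum_NN^{-1/2}E\Phi^3I\{\Phi\le\sqrt N\}\le KE\Phi^2$. The Borel–Cantelli lemma completes the proof. □

The remaining lemmas serve Theorem 2.4, whose assumptions are now in force. In them, $K$ may depend on $F$, $\tau$ and $b$. On $(0,b]$ we have $f(y)\asymp y^{a-1}$ and $w(y)\asymp1/y$. Put
$$\nu_n=\sqrt n(\widetilde F_n-F),\qquad y_n=\{n^{-1/2}(\log n)^{2/3}\}^{1/a}.$$

**Lemma 3.8.** *The class $\mathcal P$ satisfies $J(1)<\infty$, and*
$$E\sup_{A\in\mathcal P}|\nu_n(A\cap(0,y_n])|=O((\log n)^{1/3}).$$

*Proof.* For small $\ell>0$, cut $(0,b]$ into the cells $((j-1)\ell,j\ell]\cap(0,b]$. If $x$ lies in a cell $I$ other than the first, then $F(I)\le K\ell f(x)$. So for $A\in\mathcal P$, the first cell and the cells containing endpoints of $A$ have total measure at most $K\ell$. Every other cell is contained in $A$ or disjoint from it.

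The cells meeting $(0,\ell^{1/a}]$ also have total measure at most $K\ell$. Beyond them, $A$ has at most $K\ell^{-(1-1/a)}$ endpoints. The list of cells containing these endpoints, with multiplicities, determines a bracket of measure at most $K\ell$. Counting the lists gives
$$\log N_{[\,]}(\epsilon)\le K\epsilon^{-(2-2/a)}\log(2/\epsilon),\qquad 0<\epsilon\le1,$$
so $J(1)<\infty$.

Now take $\ell=n^{-1/2}$ and intersect the cells with $(0,y_n]$. For each cell, $|\nu_n(A\cap I)|\le|\nu_n(I)|+\sqrt nF(I)$. By the first paragraph, the supremum in the lemma is at most $\sum_I|\nu_n(I)|+K$. There are at most $K\sqrt n\,y_n$ cells, and $E\nu_n(I)^2\le\int_Iw\,dF$. Hence
$$E\sum_I|\nu_n(I)|\le K\Big(\sqrt n\,y_n\int_0^{y_n}w\,dF\Big)^{1/2}\le K(\sqrt n\,y_n^a)^{1/2}=K(\log n)^{1/3}. \qquad □$$

For a continuous process and a finite union of intervals $A$, the value of the process at $A$ means the sum of its increments over the components of $A$. Let $W$ be a standard Brownian motion. Let $M_k$ be the supremum of $W(A)$ over unions of at most $k$ intervals in $[0,1]$.

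**Lemma 3.9.** *We have $EM_k\sim\sqrt{2k}$ and $\sup_k\operatorname{Var}M_k<\infty$. For every $\epsilon>0$, the variable $\Xi=\sup_k(M_k-(1+\epsilon)\sqrt{2k})_+$ is integrable.*

*Proof.* By Proposition 3.4, $U(c)=\sup_{k\ge0}(M_k-ck)$ satisfies $2cU(c)\to1$ a.s. as $c\downarrow0$. Taking $c=(2k)^{-1/2}$ in $M_k\le ck+U(c)$ gives $\limsup M_k/\sqrt{2k}\le1$. In particular, the supremum defining $U(c)$ is attained at some $k(c)$.

For every $c'>0$ we have $U(c')\ge U(c)+(c-c')k(c)$. Taking $c'=(1\pm\epsilon)c$ with $\epsilon$ arbitrarily small shows that $2c^2k(c)\to1$. Thus $M_{k(c)}=U(c)+ck(c)\sim1/c$. For $c=((2-\epsilon)k)^{-1/2}$ we eventually have $k(c)\le k$, so $M_k\ge M_{k(c)}$. It follows that $M_k/\sqrt{2k}\to1$ a.s.

Each $W(A)$ has variance at most one, so Gaussian concentration gives $P(|M_k-EM_k|>x)\le2e^{-x^2/2}$. This proves the first two claims. It also gives $\sum_kE(M_k-(1+\epsilon)\sqrt{2k})_+<\infty$, which proves the third. □

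**Lemma 3.10.** *Let $X(y)=W(\int_0^yw\,dF)$ and $V(t)=\sup_{A\in\mathcal P}|X(A\cap(t,b])|$. Then $V(t)/\sqrt{\mu\log(1/t)}\to1$ in probability as $t\downarrow0$.*

*Proof.* Fix $q\in(0,1)$ and $\epsilon>0$. Put
$$B_j=(q^{j+1},q^j],\qquad \sigma_j=\int_{B_j}w\,dF,\qquad f_j=\frac{\sigma_j}{\mu\log(1/q)},\qquad N=\Big\lceil\frac{\log t}{\log q}\Big\rceil .$$
For large $j$ we have $w(y)=\mu/y$ on $B_j$, so $f_j$ is an average of $f$ over $B_j$. By (2.4), there is $j_0$ with $q^{j_0}\le b\wedge\tau$ such that $q^af_j\le f\le q^{-a}f_j$ on the closure of $B_j$ for $j\ge j_0$. The numbers $f_j$ and $\sigma_j$ decay geometrically, because $a>1$.

*Upper bound.* Suppose $A\in\mathcal P$ has $e_j$ endpoints in $B_j$. Then $\sum_{j\ge j_0}e_jf_j\le q^{-a}$. The set $A\cap B_j\cap(t,b]$ has at most $e_j/2+1$ components. By Brownian scaling,
$$X(A\cap B_j\cap(t,b])\le\sqrt{\sigma_j}\,\{(1+\epsilon)\sqrt{e_j+2}+\Xi_j\},$$
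where the $\Xi_j$ are copies of $\Xi$ that do not depend on $A$ or $t$. The series $\sum_j\sqrt{\sigma_j}(1+\Xi_j)$ converges a.s. The part of $A$ in $(q^{j_0},b]$ has a bounded number of components, so it contributes $O_P(1)$ uniformly in $A$. By the Cauchy–Schwarz inequality,
$$\sum_{j_0\le j<N}\sqrt{\sigma_je_j}\le\{q^{-a}\mu N\log(1/q)\}^{1/2}.$$
The same bounds hold for $-X$. Therefore
$$V(t)\le(1+\epsilon)q^{-a/2}\sqrt{\mu N\log(1/q)}+O_P(1).$$

*Lower bound.* Let $t$ be small. For $\sqrt N\le j\le N-2$, put $l_j=\lfloor q^a/(2Nf_j)\rfloor$. These integers tend to infinity uniformly in $j$, and the corresponding blocks $B_j$ lie in $(t,b]$. A set with at most $l_j$ intervals in each of these blocks, and none elsewhere, has weighted perimeter at most $\sum_j2l_jq^{-a}f_j<1$. Rational endpoints suffice because $X$ is continuous. Hence
$$V(t)\ge\sum_j\sqrt{\sigma_j}\,M^{(j)}_{l_j},$$
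where the $M^{(j)}$ are independent copies of $(M_k)$. By Lemma 3.9, the right side has bounded variance, and its mean is asymptotic to
$$\sum_j\sqrt{2l_j\sigma_j}\sim q^{a/2}\sqrt{\mu N\log(1/q)} .$$
Since $N\log(1/q)\sim\log(1/t)$, the lemma follows on letting $q\uparrow1$ and $\epsilon\downarrow0$. □

**Lemma 3.11.** *$\|\nu_n\|_{\mathcal P}/\sqrt{\log n}\to\sqrt{\mu/(2a)}$ in probability.*

*Proof.* Let $L(y)=P(Z\le y,\delta=1)$, and let $L_n$ be its empirical version. Then $dL=dF/w$ and $d\nu_n=\sqrt n\,w\,d(L_n-L)$. By Proposition 3.5 we may assume that
$$\sqrt n(L_n-L)=W_n(L)-L\,W_n(1)+r_n,\qquad \|r_n\|_\infty=O_P(\log n/\sqrt n),$$
with Brownian motions $W_n$. The process $y\mapsto\int_0^yw\,dW_n(L)$ has the same law as $X$. The second term contributes $-W_n(1)F(A)$ on a set $A$, which is uniformly $O_P(1)$.

For $y_n\le x<x'\le b$, integration by parts and the monotonicity of $w$ give
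$$\Big|\int_{(x,x']}w\,dr_n\Big|\le2w(x)\|r_n\|_\infty\le Ky_n^{-a}f(x)\|r_n\|_\infty .$$
The values of $f$ at the left endpoints of $A\cap(y_n,b]$ sum to at most $1+f(y_n)$. So the total contribution of $r_n$ is $O_P((\log n)^{1/3})$, uniformly over $\mathcal P$.

Together with Lemma 3.8, this shows that $\|\nu_n\|_{\mathcal P}$ differs from a copy of $V(y_n)$ by $O_P((\log n)^{1/3})$. Now use Lemma 3.10 and $\log(1/y_n)\sim(\log n)/(2a)$. □

We end with the results quoted above.

**Proposition 3.1.** (Ossiander, 1987; Van der Vaart and Wellner, 1996, Theorem 2.14.2) *A class $\mathcal G\subset L^2(P)$ with finite bracketing integral is $P$-Donsker. If $\Phi$ is an envelope of $\mathcal G$, then*
$$E^*\|\sqrt n(\mathbb P_n-P)\|_{\mathcal G}\le K\int_0^{\|\Phi\|_2}\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal G,L^2(P))}\,d\epsilon .$$

**Proposition 3.2.** *Let $S_n$ be the partial sums of i.i.d. copies of a centred random element $X$ of a separable Banach space.*

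(a) (De Acosta, 1981) *For $p\ge2$,*
$$E\big|\|S_n\|-E\|S_n\|\big|^p\le K_p\,n^{p/2}E\|X\|^p .$$

(b) (Einmahl and Li, 2008) *If $E\psi(X)^2\le\sigma^2$ for all $\psi$ in the dual unit ball, then for $t>0$,*
$$P\Big(\max_{k\le n}\|S_k\|>2E\|S_n\|+t\Big)\le\exp\Big(-\frac{t^2}{3n\sigma^2}\Big)+\frac{KnE\|X\|^3}{t^3}.$$

The constants do not depend on the space. Both inequalities therefore extend to suprema over countable classes, by passing to the limit along finite subclasses.

**Proposition 3.3.** (Ledoux and Talagrand, 1991, Section 10.1; Strassen, 1966) *Let $S_n$ be the partial sums of i.i.d. centred real variables with infinite variance. Then $S_n/\sqrt n$ is not bounded in probability, and $\limsup_n|S_n|/\sqrt{n\log\log n}=\infty$ a.s.*

**Proposition 3.4.** (Łochowski and Miłoś, 2013, Theorem 1) *The upward truncated variation*
$$U(c)=\sup_k\ \sup_{0\le t_1<s_1<\dots<t_k<s_k\le1}\ \sum_{i=1}^k(W(s_i)-W(t_i)-c)_+$$
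*satisfies $cU(c)\to1/2$ a.s. as $c\downarrow0$.*

**Proposition 3.5.** (Komlós, Major and Tusnády, 1975) *The uniform empirical process of $n$ observations can be coupled with a Brownian bridge so that their uniform distance is $O_P(\log n/\sqrt n)$.*
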